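# The Slow Deterioration and Strong Convergence of the Richardson–Lucy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Richardson–Lucy (EM) iteration recovers a density from blurred and noisy data, and it must be stopped before it fits the noise. In infinite dimensions it has been an open problem whether the iterates converge in norm, even for exact data, and whether early stopping gives a norm-convergent regularization method. We answer both questions. For every kernel, noise of size $\delta$ raises an entropy bound on the error by at most $\delta^2$ per step. Suppose that the true density has finite entropy and the kernel is bounded by a multiple of the exact data, which is weaker than the customary hypothesis. Then the exact iterates converge in $L^1$, and the noisy iterates approach the same limit throughout the window $1\ll t\ll\delta^{-2}$. The exponent $2$ is optimal. For general kernels both answers are negative: we construct an injective kernel for which the exact iterates stay a fixed distance from the solution.

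## 1 Introduction

Two numbers decide the quality of an iterative reconstruction: the noise level $\delta$ and the number of steps $t$. Consider the recovery of a probability density $f^*$ from an approximation $G$ of
$$g(y)=Kf^*(y)=\int k(x,y)f^*(x)\,dx .$$
A standard method in astronomy, microscopy, emission tomography and mixture estimation is the iteration of Richardson (1972), Lucy (1974) and Shepp and Vardi (1982),
$$\hat f_{t+1}(x)=\hat f_t(x)\int\frac{k(x,y)}{K\hat f_t(y)}\,G(dy).\tag{1}$$
Its reconstructions first improve and later break up into oscillations and spikes, so it is stopped early (Veklerov and Llacer, 1987). The existing theory gives convergence of $K\hat f_t$ and weak convergence of $\hat f_t$. Neither excludes oscillations or spikes. To justify early stopping one needs convergence in norm.

Deconvolution on the circle shows what to expect. Start (1) at the true density, and put noise of size $\delta$ at a frequency that $K$ damps by a factor $\sigma\ge\delta$. The error eventually reaches the order $\delta/\sigma$, but it needs about $\sigma^{-2}$ steps to get there (Proposition 1).

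Ma, Wu and E (2020) identified this mechanism in the random feature model, where the small eigenvalues that spoil the final solution also delay the damage. They showed that the test error of gradient flow at time $t$ exceeds its value at an earlier time $s$ by at most a multiple of $\sqrt{t-s}$. One good time therefore yields a long interval of good times. Their argument uses a fixed spectral decomposition, which the nonlinear iteration (1) does not have.

Below we prove this **slow deterioration** for (1), with relative entropy in place of the spectral decomposition (Theorem 3). A balance of the same kind shows that a good time exists. The accumulated correction grows at most like $\sqrt t$ while the residual decays faster than $1/\sqrt t$, and this forces the exact iterates to converge in $L^1$ (Theorem 4). Together the two facts give the stopping window (Theorem 6). The second fact needs a boundedness assumption, and Theorem 9 shows that it is false without one.

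## 2 Related work

On finite spaces, convergence of (1) was proved by Csiszár and Tusnády (1984) and by Vardi, Shepp and Kaufman (1985). These proofs use compactness of the simplex. For integral equations, the monotonicity properties and the convergence of $K\hat f_t$ were studied by Mülthei and Schorr (1989), Chae, Martin and Walker (2019), and Aubin-Frankowski, Korba and Léger (2022). Pouchol and Verdier (2020) analyzed the measure-valued limits that arise with finitely many detectors. Eggermont (1999) treated a modified iteration with a smoothing step.

The closest work is that of Resmerita, Engl and Iusem (2007). For kernels bounded above and away from zero, and under further boundedness assumptions, they obtained weak convergence results for exact data and for a stopping rule of discrepancy type. See also the survey of Clason, Kaltenbacher and Resmerita (2019). To our knowledge, neither norm convergence in this setting nor a counterexample for general kernels was known.

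We use several earlier ideas. The square-root bound for *linear* iterations is classical in inverse problems (Engl, Hanke and Neubauer, 1996). Lemma 2 is a form of the inequalities of Csiszár and Tusnády. Proving a Cauchy property by pairing earlier residuals with a later, smaller one is a device from the analysis of Landweber iterations (Hanke, Neubauer and Scherzer, 1995; Jin and Wang, 2013). The slowly rotating path in our counterexample is inspired by Hundal's (2004) example for alternating projections.

## 3 A case study

Let $\mathcal X$ and $\mathcal Y$ be $\sigma$-finite measure spaces. A *kernel* is a measurable function $k\ge0$ with $\int k(x,y)\,dy=1$ for each $x$ and $\sup_xk(x,y)<\infty$ for each $y$. All densities are probability densities. We fix an initial density $f_0>0$ and put $g=Kf^*$. The data $G$ is a probability measure carried by $\{g>0\}$.

Call a density $f$ *admissible* if $Kf>0$ $G$-almost everywhere. For such $f$, define the probability measure
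$$P_f(dx,dy)=\frac{f(x)k(x,y)}{Kf(y)}\,dx\,G(dy),$$
and let $Tf$ be the density of its first marginal. Since $Tf(x)k(x,y)>0$ holds $P_f$-almost surely, $Tf$ is again admissible. The iteration (1) is $\hat f_t=T^tf_0$.

For exact data, $G=g\,dy$, we drop the hat and write
$$g_t=Kf_t,\qquad r_t=\frac g{g_t},\qquad m_t(x)=\int k(x,y)r_t(y)\,dy,\qquad D_t=\mathrm{KL}(g\,|\,g_t),$$
with $r_t=0$ where $g=0$. Thus $f_{t+1}=f_tm_t$. Here $\mathrm{KL}(p|q)=\int p\log(p/q)$. We use the chain rule and lower semicontinuity of KL, and the inequalities
$$\|p-q\|_1^2\le2\,\mathrm{KL}(p|q),\qquad \|\sqrt p-\sqrt q\|_2^2\le \mathrm{KL}(p|q).$$

A formal linearization explains the connection with random features. Write $\hat f_t=f^*(1+e_t)$ and $G=g(1+\xi)\,dy$. To first order,
$$e_{t+1}=e_t-A^*(Ae_t-\xi),\qquad Ae=K(f^*e)/g,$$
where $A$ is a contraction from $L^2(f^*)$ to $L^2(g)$. This is gradient descent for least squares with features $k(x,\cdot)/g$. After $t$ steps, noise along a singular value $\sigma$ has been multiplied by
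$$\frac{1-(1-\sigma^2)^t}{\sigma}\le\min\{\sigma^{-1},\sigma t\}\le\sqrt t .$$
No proof below relies on this linearization. The following example shows that its prediction is correct for the nonlinear iteration.

**Proposition 1.** *Let $\mathcal X=\mathcal Y=\mathbb R/\mathbb Z$, let $k(x,y)=\kappa(y-x)$ with $\kappa$ bounded, and let $f^*=f_0=1$. Let $\sigma_\ell>0$ be the modulus of the Fourier coefficient of $\kappa$ at a frequency $\ell\ge1$. For $0<\delta\le\sigma_\ell$, take as data $Ku$, where $u=1+(\delta/\sigma_\ell)\cos2\pi\ell x$. Then $\mathrm{KL}(Ku|g)\le\delta^2$, and*
$$\|\hat f_t-f^*\|_1\le2\delta\sqrt t\quad\text{for all }t,\qquad \|\hat f_t-f^*\|_1\ge\frac{\delta}{4\sigma_\ell}\quad\text{for }t\ge\frac{16}{\sigma_\ell^2}.$$

The proof follows Theorem 3.

## 4 Theoretical analysis

We first bound the speed of deterioration, with no assumption on the kernel. We then show that the iteration passes close to a solution.

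**Lemma 2.** *Let $u$ and $f$ be admissible. Then*
$$\mathrm{KL}(Tu|u)\le\int\log\frac{KTu}{Ku}\,dG.\tag{2}$$
*If $\mathrm{KL}(Tu|f)<\infty$ and $\log^+(Kf/Ku)\in L^1(G)$, then*
$$\mathrm{KL}(Tu|Tf)\le \mathrm{KL}(Tu|f)+\int\log\frac{Kf}{Ku}\,dG.\tag{3}$$

*Proof.* Under $P_u$, the conditional expectation of $Tu(x)/u(x)$ given $y$ is $KTu(y)/Ku(y)$. Jensen's inequality gives (2).

Passing to marginals gives $\mathrm{KL}(Tu|Tf)\le\mathrm{KL}(P_u|P_f)$. Moreover, $P_u$-almost surely,
$$\log\frac{dP_u}{dP_f}=\log\frac{Tu}{f}(x)+\log\frac u{Tu}(x)+\log\frac{Kf}{Ku}(y).$$
Each term has an integrable positive part, and the middle one has expectation $-\mathrm{KL}(Tu|u)\le0$. This proves (3). ∎

For exact data we have $Tf^*=f^*$. If $H=\mathrm{KL}(f^*|f_0)$ is finite, (3) gives $\mathrm{KL}(f^*|f_{t+1})\le\mathrm{KL}(f^*|f_t)-D_t$. Together with (2), this recovers the known facts
$$\mathrm{KL}(f^*|f_t)\le H,\qquad D_{t+1}\le D_t,\qquad\sum_{t\ge0}D_t\le H,\qquad D_t\le\frac H{t+1}.\tag{4}$$

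For inexact data, we measure the noise by how much likelihood a density can gain over the truth. Call $\delta$ a *noise level* for $G$ if every density $f$ satisfies $\log^+(Kf/g)\in L^1(G)$ and
$$\int\log\frac{Kf}g\,dG\le\delta^2.\tag{5}$$
This definition applies to empirical measures as well. If $G$ has a density $\tilde g$ with $\mathrm{KL}(\tilde g|g)\le\delta^2$, then (5) holds, because
$$\int\log\frac{Kf}{g}\,dG=\mathrm{KL}(\tilde g|g)-\mathrm{KL}(\tilde g|Kf).\tag{6}$$

We compare the iterates with $Tu$, the result of one noisy step from a true solution $u$. With this choice the noise enters only through $\delta^2$.

**Theorem 3.** *Let $\delta$ be a noise level for $G$, and let $u$ be a density with $Ku=g$ $G$-almost everywhere. For all $s\le t$,*
$$\mathrm{KL}(Tu|\hat f_t)\le\mathrm{KL}(Tu|\hat f_s)+(t-s)\delta^2,$$
*and*
$$\|\hat f_t-u\|_1\le\sqrt{2\,\mathrm{KL}(Tu|\hat f_s)}+\sqrt2\,\delta\,\bigl(1+\sqrt{t-s}\bigr).\tag{7}$$

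*Proof.* We may assume $\mathrm{KL}(Tu|\hat f_s)<\infty$. Applying (3) and (5) to $f=\hat f_s,\dots,\hat f_{t-1}$ gives the first inequality. By (2) and (5), $\mathrm{KL}(Tu|u)\le\delta^2$, so $\|Tu-u\|_1\le\sqrt2\,\delta$. Pinsker's inequality and the triangle inequality give (7). ∎

*Proof of Proposition 1.* Put $\varepsilon=\delta/\sigma_\ell$. Since $\mathrm{KL}(p|1)\le\|p-1\|_2^2$, we have $\mathrm{KL}(Ku|1)\le\delta^2/2$ and $\mathrm{KL}(u|1)\le\varepsilon^2/2$.

Apply (7) to the solution $f^*=f_0$ with $s=1$. The entropy term vanishes, and $\sqrt2(1+\sqrt{t-1})\le2\sqrt t$. This gives the upper bound.

The data are exact for $u$, so (4) gives $\|K\hat f_t-Ku\|_1\le\varepsilon/\sqrt t$. Hence the $\ell$-th Fourier coefficients of $\hat f_t$ and $u$ differ by at most $\varepsilon/(\sigma_\ell\sqrt t)\le\varepsilon/4$. The coefficient of $u$ is $\varepsilon/2$ and that of $f^*$ is $0$. Therefore $\|\hat f_t-f^*\|_1\ge\varepsilon/4$. ∎

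To use (7) we need a time $s$ at which the entropy term is small. This does not follow from (4). We therefore assume that the features $k(x,\cdot)/g$ are bounded.

**Assumption 4.1.** *$H=\mathrm{KL}(f^*|f_0)$ is finite, and there is a constant $M$ such that $k(x,y)\le Mg(y)$ for all $x,y$.*

The condition on the kernel holds under the customary hypothesis $0<k_{\min}\le k\le k_{\max}$, with $M=k_{\max}/k_{\min}$. It also holds for any bounded kernel when $g$ is bounded away from zero. It requires no continuity or injectivity, and it says nothing about the iterates.

**Theorem 4.** *Under Assumption 4.1, the exact iterates converge in $L^1$ to a density $f^\dagger$ with $Kf^\dagger=g$ almost everywhere. With $B=e^{M(H+1)}$, we have $r_t\le B$ for all $t$, and*
$$\mathrm{KL}(f^\dagger|f_s)\le12B\sum_{j\ge s}D_j\longrightarrow0\qquad(s\to\infty).\tag{8}$$
*In particular, $f^\dagger=f^*$ if $f^*$ is the only density that solves $Kf=g$.*

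*Proof.* First we bound $r_t$. Fix $y$ with $g(y)>0$. Jensen's inequality for the density $k(\cdot,y)f^*/g(y)$, followed by (4), gives
$$\log r_t(y)\le\int\frac{k(x,y)f^*(x)}{g(y)}\log\frac{f^*(x)}{f_t(x)}\,dx\le M\int f^*\log^+\frac{f^*}{f_t}\le M(H+1).$$

Next let $s<t$. Since $\log m_j\le m_j-1$ and $\int g_j(r_j-1)=0$,
$$\mathrm{KL}(f_t|f_s)=\sum_{j=s}^{t-1}\int f_t\log m_j\le\sum_{j=s}^{t-1}\int g_t(r_j-1)=\sum_{j=s}^{t-1}\int(g_t-g_j)(r_j-1).$$
Put $d=\sqrt{g_t}-\sqrt{g_j}$, so that $g_t-g_j=d^2+2d\sqrt{g_j}$. Because $D_t\le D_j$,
$$\|d\|_2\le\sqrt{D_t}+\sqrt{D_j}\le2\sqrt{D_j}.$$
We also have
$$\int g_j(r_j-1)^2=\int(\sqrt g-\sqrt{g_j})^2(1+\sqrt{r_j})^2\le4BD_j .$$
By Cauchy–Schwarz, the $j$-th term of the sum is at most $4BD_j+8\sqrt B\,D_j$. Hence
$$\mathrm{KL}(f_t|f_s)\le12B\sum_{j\ge s}D_j .$$

By (4) and Pinsker's inequality, $(f_t)$ is Cauchy in $L^1$. Its limit solves $Kf^\dagger=g$ because $D_t\to0$. Lower semicontinuity gives (8). ∎

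We now consider a sequence of data $G_n$ of either of two types:

- **(D)** $G_n$ has a density $g^{(n)}$, and $\|g^{(n)}-g\|_1\to0$.
- **(S)** $G_n$ is the empirical measure of $n$ independent draws from $g$.

In both cases $\int\phi\,dG_n\to\int\phi g$ in probability for each bounded measurable $\phi$. Also, with probability one, $Kf^\dagger=g$ holds $G_n$-almost everywhere. In case (D), Assumption 4.1 allows the noise level
$$\delta_n^2=\min\bigl\{\mathrm{KL}(g^{(n)}|g),\ M\|g^{(n)}-g\|_1\bigr\},$$
by (6) and the inequality $\log v\le v-1$. We suppress the dependence of $T$ and $\hat f_t$ on $n$.

**Lemma 5.** *Under Assumption 4.1 and (D) or (S), for each fixed $s$,*
$$\|\hat f_s-f_s\|_1\to0,\qquad\mathrm{KL}(Tf^\dagger|\hat f_s)\to\mathrm{KL}(f^\dagger|f_s)$$
*in probability as $n\to\infty$.*

*Proof.* All limits are in probability. Define
$$\bar m(x)=\int\frac{k(x,y)}{g(y)}\,dG_n,\qquad\bar m_j(x)=\int\frac{k(x,y)}{g_j(y)}\,dG_n .$$
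Since $g/B\le g_j\le Mg$, we have $\bar m\le M$ and $\bar m/M\le\bar m_j\le B\bar m$. For each $x$, $\bar m(x)\to1$ and $\bar m_j(x)\to m_j(x)\ge1/M$.

Suppose $\|\hat f_j-f_j\|_1\to0$. On $\{g>0\}$,
$$|K\hat f_j/g_j-1|\le MB\|\hat f_j-f_j\|_1 .$$
Hence $\hat f_{j+1}=\hat f_j\bar m_j(1+o(1))$, uniformly in $x$. Dominated convergence gives $\mathbb E\int f_j|\bar m_j-m_j|\to0$, so $\|\hat f_{j+1}-f_{j+1}\|_1\to0$. The first claim follows by induction.

Since $Tf^\dagger=f^\dagger\bar m$, we also obtain
$$\mathrm{KL}(Tf^\dagger|\hat f_s)=\int f^\dagger\bar m\Bigl[\log\frac{f^\dagger}{f_0}+\log\bar m-\sum_{j<s}\log\bar m_j\Bigr]dx+o(1).$$
The integrand is bounded in modulus by $f^\dagger\bigl(M|\log(f^\dagger/f_0)|+C\bigr)$, where $C$ depends only on $s,M,B$. This bound is integrable, by (8) with $s=0$. Dominated convergence proves the second claim. ∎

**Theorem 6.** *Suppose that Assumption 4.1 and (D) or (S) hold, and let $\delta_n$ be noise levels for $G_n$, possibly random. Let $s_n\le t_n$ be integers such that $s_n\to\infty$ and $t_n\delta_n^2\to0$ in probability. Then*
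$$\max_{s_n\le t\le t_n}\|\hat f_t-f^\dagger\|_1\to0\quad\text{in probability.}$$

*Proof.* Fix $s$. Once $s_n\ge s$, inequality (7) bounds the maximum by
$$\sqrt{2\,\mathrm{KL}(Tf^\dagger|\hat f_s)}+\sqrt2\,\delta_n(1+\sqrt{t_n}).$$
By Lemma 5 this tends to $\sqrt{2\,\mathrm{KL}(f^\dagger|f_s)}$. Now let $s\to\infty$ and use (8). ∎

**Remark.** The upper end of the window is optimal. In Proposition 1, suppose that no $\sigma_\ell$ vanishes, and consider a stopping rule with $t(\delta)\delta^2\ge c>0$ for all small $\delta$. Put $\varepsilon=\min\{1,\sqrt c/4\}$ and $\delta=\varepsilon\sigma_\ell$, which tends to $0$ as $\ell\to\infty$. Then the error at time $t(\delta)$ is at least $\varepsilon/4$. In particular, the rule $t=\lceil\delta^{-a}\rceil$ succeeds on all problems satisfying Assumption 4.1 exactly when $0<a<2$.

The stopping time can also be read off the residual.

**Corollary 7.** *Suppose that Assumption 4.1 holds and that $\mathrm{KL}(g^{(n)}|g)\le\delta_n^2$ with $0<\delta_n\to0$. Fix $\beta>1$, and let $t_n$ be the first $t$ with $\mathrm{KL}(g^{(n)}|K\hat f_t)\le\beta\delta_n^2$. Then $t_n=O(\delta_n^{-2})$ and $\|\hat f_{t_n}-f^\dagger\|_1\to0$.*

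*Proof.* By (3) and (6), each step before $t_n$ lowers $\mathrm{KL}(Tf^\dagger|\hat f_t)$ by at least $(\beta-1)\delta_n^2$. The initial value stays bounded by Lemma 5, so $t_n=O(\delta_n^{-2})$.

It suffices to treat subsequences on which $t_n\to\infty$ or $t_n$ is constant. In the first case, for fixed $s$ and large $n$,
$$\|\hat f_{t_n}-f^\dagger\|_1\le\sqrt{2\,\mathrm{KL}(Tf^\dagger|\hat f_s)}+\sqrt2\,\delta_n,$$
and we conclude as in Theorem 6. If $t_n=t$ is constant, then $\hat f_t\to f_t$ and the stopping condition gives $Kf_t=g$. So $f_t$ is a fixed point of the exact iteration, and it equals $f^\dagger$. ∎

For sampled data and a smooth kernel, the window is almost as long as the sample.

**Corollary 8.** *On the circle, let $k(x,y)=\kappa(y-x)$, where $\kappa$ is positive, real analytic, and has no vanishing Fourier coefficient. Let $f_0=1$ and $\int f^*\log f^*<\infty$. In case (S), if $s_n\to\infty$ and $s_n\le t_n=o(n/\log^2n)$, then*
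$$\max_{s_n\le t\le t_n}\|\hat f_t-f^*\|_1\to0\quad\text{in probability.}$$

*Proof.* Assumption 4.1 holds and $K$ is injective, so $f^\dagger=f^*$. The Fourier coefficients of all the functions $Kf$ are bounded by $Ce^{-c|\ell|}$. Keeping $O(\log n)$ of them and rounding shows that this family has a $1/n$-net in the supremum norm, with centers in the family, of size $N=e^{O(\log^2n)}$.

Add $1/n$ to each center. This gives $N$ functions $U$ of integral $1+1/n$, and each $Kf$ lies below one of them. If $Y_1,\dots,Y_n$ is the sample, a noise level is therefore defined by
$$e^{n\delta_n^2}=1+\sum_U\prod_{i=1}^n\frac{U(Y_i)}{g(Y_i)} .$$
The right side has expectation at most $1+eN$. Hence $\mathbb E\delta_n^2=O(\log^2n/n)$, and Theorem 6 applies. ∎

Finally, the condition on the kernel cannot be dropped, even if the solution is unique and the initial density is comparable to it.

**Theorem 9.** *There are a kernel with countable $\mathcal Y$ and densities $f^*,f_0$ such that $K$ is injective on $L^1(\mathcal X)$, the ratio $f^*/f_0$ is bounded above and away from zero, and the exact iterates satisfy*
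$$\inf_{t\ge0}\|f_t-f^*\|_1>0 .$$

The proof is in the appendix. Since $Kf_t\to g$ by (4), no subsequence of these iterates converges in $L^1$. No stopping rule can recover $f^*$ in this example.

## 5 Discussions

We have shown that early stopping makes the Richardson–Lucy iteration norm convergent under the customary hypotheses, and that it can fail to do so for general kernels. Three questions remain.

The first is where the boundary between Theorems 4 and 9 lies. The proof of Theorem 4 uses the condition on the kernel only to bound the ratios $r_t$. When $H<\infty$, every counterexample must therefore make these ratios unbounded. We have not decided the cases of Gaussian blur on the whole line or of the Radon transform, which fall outside our assumptions.

The second concerns rates. Theorem 3 controls the effect of the noise, but (8) gives no explicit rate for the exact iterates. Such a rate would require a smoothness condition on $f^*$.

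The third is the exact length of the window for sampled data. We do not claim that the logarithmic factor in Corollary 8 is optimal.

## Appendix A. A kernel for which the iteration fails

The construction uses the slowness of small eigenvalues as a clock. An observation of probability $w_i$ takes effect only after roughly $1/w_i$ steps, so rapidly decreasing probabilities impose their constraints one at a time. An extra atom makes each constraint one-sided. The constraints then turn the error through infinitely many orthogonal directions while barely shortening it.

### A.1 The construction

Let $q_0$ be a large integer and $i_0=2^{q_0}$. The constants $C$ and those implied by $O(\cdot)$ are absolute. In particular, they do not depend on $q_0$.

Let $(e_q)_{q\ge q_0}$ be the coordinate vectors of $\ell^2$. For $i\ge i_0$, define $q=q(i)$ by $2^q\le i<2^{q+1}$. Put $\Delta_q=2^{-q-1}\pi$, $\theta_i=(i-2^q)\Delta_q$, and
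$$v_i=\cos\theta_i\,e_q+\sin\theta_i\,e_{q+1},\qquad a_i=-\sin\theta_i\,e_q+\cos\theta_i\,e_{q+1}.$$
The points $v_i$ run along quarter circles from $e_q$ to $e_{q+1}$, and $a_i$ is the tangent vector. Directly from the definition,
$$v_{i+1}=\cos\Delta_q\,v_i+\sin\Delta_q\,a_i,\tag{9}$$
$$0\le\langle a_j,v_i\rangle\le1\ \ (j\le i),\qquad\langle a_j,v_i\rangle=0\ \ (j\le i/4).\tag{10}$$

Give $Z=\{-1,1\}^{\mathbb N}$ the uniform product measure. Call the coordinates $z_j$ with $2^q\le j<2^{q+1}$ *block $q$*, and let $\zeta_q$ be their sum divided by $2^{q/2}$. With $\zeta=(\zeta_q)_{q\ge q_0}$, we have $|\langle a_i,\zeta\rangle|\le i/2$. List the nonconstant Walsh functions as $\chi_1,\chi_2,\dots$ so that $\chi_p$ depends only on $z_1,\dots,z_p$. Set
$$w_i=e^{-i^2},\qquad\eta_i=e^{-20i^2},\qquad\tau_i=\lceil e^{i^2+i}\rceil\ \ (i\ge i_0),\qquad\tau_{i_0-1}=0 .$$

The space $\mathcal X$ consists of $Z$ and the unit atoms $b_0$ and $b_i$ for $i\ge i_0$. The space $\mathcal Y$, with counting measure, consists of two points $\star$ and $o$, points $y_i,y_i'$ for $i\ge i_0$, and points $y_p''$ for $p\ge1$. For $z\in Z$ let
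$$k(z,\star)=\frac12,\qquad k(z,y_i)=w_i\Bigl(1-\frac{\langle a_i,\zeta\rangle}i\Bigr),\qquad k(z,y_p'')=\eta_p\Bigl(1-\frac{\chi_p}2\Bigr).$$
Let $k(z,o)\in[1/4,1/2]$ be the remaining probability. For the atoms let
$$k(b_0,o)=1,\qquad k(b_i,y_i)=1-\eta_i,\qquad k(b_i,y_i')=\eta_i .$$

This operator is injective. Indeed, suppose $Kf=0$. The values at $y_i'$ give $f(b_i)=0$. The values at $\star$ and $y_p''$ show that all Walsh coefficients of $f|_Z$ vanish. The value at $o$ then gives $f(b_0)=0$.

Let $f^*=1/2$ on $Z$, let $f^*(b_i)=\eta_i$, and put the remaining mass on $b_0$. Let $f_0=f^*$ on the atoms, and let
$$f_0=\frac{e^{\zeta_{q_0}}}{2\int_Ze^{\zeta_{q_0}}}\quad\text{on }Z.$$
Then $f^*/f_0$ is bounded above and away from zero, and $H=\frac12\log\int_Ze^{\zeta_{q_0}}\le\frac14$.

### A.2 Proof of Theorem 9

**Step 1: bounds on the ratios.** By (4) and Pinsker's inequality, the masses $f_t(Z)$ and $f_t(b_0)$ are at least $1/8$.

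One step of the iteration assigns to $b_i$ all of $g(y_i')=\eta_i^2$ and a part of $g(y_i)=w_i/2+\eta_i(1-\eta_i)$. Hence, for all $t$,
$$\eta_i^2\le f_t(b_i)\le2w_i.\tag{11}$$

Let $\mathcal Y_0$ be $\mathcal Y$ with the points $y_i'$ removed. By these bounds, $k(z,y)$, $g(y)$ and $g_t(y)$ agree up to constant factors for $z\in Z$ and $y\in\mathcal Y_0$. Thus $1/C\le r_t\le C$ on $\mathcal Y_0$. All terms of $D_t=\sum_yg\,(r_t^{-1}-1+\log r_t)$ are nonnegative, so
$$\sum_{y\in\mathcal Y_0}g(y)(r_t(y)-1)^2\le CD_t.\tag{12}$$
It follows that $1/C\le m_t\le C$ and $|m_t-1|\le C\sqrt{D_t}$ on $Z$.

By the form of the kernel, on $Z$ we have
$$m_t=c_t+\sum_i\lambda_i(t)\langle a_i,\zeta\rangle+\sum_p\mu_p(t)\chi_p,\qquad\lambda_i(t)=\frac{w_i}i\bigl(r_t(o)-r_t(y_i)\bigr).$$
Here $c_t$ does not depend on $z$, and
$$|\mu_p(t)|\le C\eta_p,\qquad|\lambda_i(t)|\le C\min\{w_i,\sqrt{w_iD_t}\}.\tag{13}$$
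Define
$$h(t)=e_{q_0}+\sum_{s<t}\sum_i\lambda_i(s)a_i .$$
Let $u_q(t)$ be the mean of $\zeta_q$ under $f_t$ conditioned on $Z$.

**Step 2: each block is nearly an exponential tilt.** We claim that for $q\ge q_0$ and $t\le\tau_{2^{q+1}}$,
$$|h_q(t)|\le2,\qquad|u_q(t)-h_q(t)|\le C2^{-q},\qquad\int_Zf_t\zeta_q^2\le C.\tag{14}$$

Let $z,z'$ differ only in block $q$. The increment $\gamma_s=h_q(s+1)-h_q(s)$ involves only indices $i\ge2^{q-1}$. By (13), $|\gamma_s|\le C\sqrt{w_{2^{q-1}}D_s}$. Only the functions $\chi_p$ with $p\ge2^q$ can distinguish $z$ from $z'$. The mean value theorem therefore gives
$$\log m_s(z)-\log m_s(z')=\bigl[\gamma_s(\zeta_q(z)-\zeta_q(z'))+O(\eta_{2^q})\bigr]\bigl(1+O(\sqrt{D_s})\bigr).$$
Sum over $s<t$ and use $\sum_sD_s\le1/4$. For large $q_0$, the values of $\log f_t-h_q(t)\zeta_q$ at $z$ and $z'$ differ by at most
$$C2^{q/2}\sqrt{w_{2^{q-1}}}+C\tau_{2^{q+1}}\eta_{2^q}\le\epsilon_q:=e^{-2^q}.$$

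Consequently, the law of block $q$ under $f_t$ conditioned on $Z$ has a density within a factor $e^{\pm\epsilon_q}$ of $e^{h_q\zeta_q}/\int_Ze^{h_q\zeta_q}$. The chain rule and (4) give
$$\frac14\ge\mathrm{KL}(f^*|f_t)\ge\frac12\Bigl(2^q\log\cosh(2^{-q/2}h_q)-\epsilon_q\Bigr),$$
so $|h_q|\le2$. Under the tilted law, $\zeta_q$ has variance at most $1$ and mean
$$2^{q/2}\tanh(2^{-q/2}h_q)=h_q+O(2^{-q}).$$
Since $|\zeta_q|\le2^{q/2}$, this proves (14).

**Step 3: constraint $i$ nearly holds at time $\tau_i$.** Let $t=\tau_i$. By (12) and $D_t\le1/(4t)$, both $r_t(\star)$ and $r_t(y_i)$ equal $1+O(e^{-i/2})$. We have $f_t(Z)=1/(2r_t(\star))$. Dropping the contribution of $b_i$ to $g_t(y_i)$ gives
$$f_t(Z)\,w_i\Bigl(1-\frac{\langle a_i,u(t)\rangle}i\Bigr)\le g_t(y_i)=\frac{w_i}2\bigl(1+O(e^{-i/2})\bigr).$$
Hence $\langle a_i,u(t)\rangle\ge-Cie^{-i/2}$. Applying (14) to the blocks $q(i)$ and $q(i)+1$, we obtain
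$$\langle a_i,h(\tau_i)\rangle\ge-C/i.\tag{15}$$

**Step 4: constraint $j$ hardly pulls backwards.** Let $J=\{t',\dots,t''-1\}$ with $t''\le\tau_{4j}$. Since $m_s(b_0)=r_s(o)$,
$$\sum_{s\in J}(r_s(o)-1)\ge\sum_{s\in J}\log r_s(o)=\log\frac{f_{t''}(b_0)}{f_{t'}(b_0)}\ge-\log8 .$$
Since $m_s(b_j)\ge(1-\eta_j)r_s(y_j)$, the bounds (11) give
$$\sum_{s\in J}\log r_s(y_j)\le\log\frac{f_{t''}(b_j)}{f_{t'}(b_j)}+2\eta_j\tau_{4j}\le40j^2+1 .$$
On the range of $r_s(y_j)$ we have $r-1\le\log r+C(r-1)^2$. Combining these inequalities,
$$\sum_{s\in J}\lambda_j(s)\ge-Cjw_j-\frac C{i_0}\sum_{s\in J}g(y_j)(r_s(y_j)-1)^2.\tag{16}$$

**Step 5: the error turns but does not vanish.** Put $\Phi_i=\langle h(\tau_{i-1}),v_i\rangle$, so that $\Phi_{i_0}=1$. For $\tau_{i-1}\le t\le\tau_i$,
$$\langle h(t),v_i\rangle=\Phi_i+\sum_j\langle a_j,v_i\rangle\sum_{\tau_{i-1}\le s<t}\lambda_j(s).$$
For $j\le i$ we use (10), (16) and (12). For $j>i$ we use $|\lambda_j|\le Cw_j$. This gives $\langle h(t),v_i\rangle\ge\Phi_i-E_i$, where
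$$E_i=C\sum_{\substack{i/4<j\le i\\ j\ge i_0}}jw_j+\frac C{i_0}\sum_{\tau_{i-1}\le s<\tau_i}D_s+C\tau_i\sum_{j>i}w_j .$$
The last term is $O(e^{-i})$, and $\sum_sD_s\le1/4$. Hence $\sum_iE_i\le C/i_0$.

By (9), (14), (15) and $\Delta_{q(i)}\le\pi/i$,
$$\Phi_{i+1}\ge\langle h(\tau_i),v_i\rangle-\frac C{i^2}\ge\Phi_i-E_i-\frac C{i^2}.$$
The total loss over all $i$ is at most $C/i_0$. For large $q_0$ we conclude that $\langle h(t),v_i\rangle\ge1/2$ whenever $\tau_{i-1}\le t\le\tau_i$.

Every $t$ lies in such an interval. Thus $h_q(t)\ge1/3$ for some $q\in\{q(i),q(i)+1\}$, and (14) gives $u_q(t)\ge1/4$. Finally, by Cauchy–Schwarz and (14),
$$\frac1{32}\le f_t(Z)\,u_q(t)=\int_Z(f_t-f^*)\zeta_q\le\|f_t-f^*\|_1^{1/2}\Bigl(\int_Z(f_t+f^*)\zeta_q^2\Bigr)^{1/2}\le C\|f_t-f^*\|_1^{1/2}.$$
This lower bound does not depend on $t$, which proves Theorem 9. ∎
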